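\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sharp Bounds for Static Request Routing and Competition in Content Delivery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alam and Marbach proved that static request routing in a content delivery network (CDN) with a latency guarantee loses $o(c)$ throughput against optimal dynamic routing when all rates are multiplied by $c$. We sharpen this theorem in their planar Markovian model, for any positive demand density with a Lipschitz logarithm. First, we give an explicit guarantee that holds at every scale, for any number and placement of servers. Second, for every fixed network with servers in general position, we determine the best static throughput up to a bounded error. It is $c\gamma-\kappa\sqrt c+O(1)$, where $\gamma$ is the value of a minimum cut and $\kappa$ is the value of a finite-dimensional optimization problem. Third, for the same networks, the gap between the best static and the best dynamic policy is either $O(1)$ or $\Theta(\sqrt c)$, and an explicit condition on the minimum cuts decides which. We also extend their competition results, for uniformly distributed sensitivities, to any number of CDNs with distinct performance: each CDN earns more than four times as much as all slower CDNs together.
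\end{abstract}

\section{Introduction}
A content delivery network (CDN) answers client requests from surrogate servers placed near the clients. Its service level agreement promises a latency, and it is paid for the requests that meet this promise. Alam and Marbach~\cite{AM} studied two questions about such a company: how its performance affects its revenue under competition, and how it should route requests.

In their routing model a server can accept a request if the transmission time and the expected time at the server add up to at most a bound $\psi$. The area that a server covers therefore shrinks as its queue grows. A \emph{static} policy assigns each client to one server once and for all. Let $J_s^c$ and $J_*^c$ be the best static and the best dynamic throughput when all arrival and service rates are multiplied by $c$. The main routing theorem of~\cite{AM}, its Theorem~4, gives
\[
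J_*^c-J_s^c=o(c)
\]
for a fixed network with uniform demand. It does not say how large $c$ must be, which static policy is best, or when observing the queues is worthwhile.

In this paper we answer these questions. We keep the planar model with Poisson arrivals and exponential service. We allow any positive demand density whose logarithm is $L$-Lipschitz, so that uniform demand is the case $L=0$.
\begin{itemize}
\item If every server has rate at least $\nu/\psi$, then $J_s^c\ge\big(1-2\sqrt{(2+L\psi)/\nu}\,\big)J_*^c$, whatever the number and positions of the servers (Theorem~\ref{thm:uniform}). The order $\nu^{-1/2}$ cannot be improved.
\item For every fixed network in general position (distinct servers, and no three coverage circles through one point), $J_s^c=c\gamma-\kappa\sqrt c+O(1)$ (Theorem~\ref{thm:static}). We give $\gamma$, $\kappa$ and a policy attaining this value. There is no assumption on the load or on the number of bottlenecks. The policy of~\cite{AM} can fall short of ours by $\Theta(\sqrt c)$.
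\item For every such network, $J_*^c-J_s^c$ is either $O(1)$ or $\Theta(\sqrt c)$, and we characterize the two cases (Theorem~\ref{thm:gap}). The gap is bounded for all service rate vectors outside finitely many hyperplanes.
\end{itemize}
The last two results rest on an exact description of the queue-dependent arrival rates that static policies can produce (Lemma~\ref{lem:hall}).

For competition, \cite{AM} bounds the equilibrium revenues by $J_1^*>4J_2^*$ for two CDNs and by $J_1^*>1.5J_2^*>6J_3^*$ for three, and leaves an arbitrary number of CDNs to future work. We treat that case in the same model. The factors $1.5$ and $6$ become $4$ and $48$, which are best possible (Theorem~\ref{thm:comp}).

Section~\ref{sec:comp} deals with competition. Section~\ref{sec:routing}, which is independent of it, contains our main results on routing. Section~\ref{sec:conc} concludes.

\section{Performance and Revenue with Any Number of Competing CDNs}
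\label{sec:comp}

\subsection{The Model}
The model of~\cite{AM} is one of vertical product differentiation~\cite{SS}. Its duopoly equilibrium appears in Choi and Shin~\cite{CS}. For many firms, Jing~\cite{Jing} gives conditions under which profit increases with quality, together with bounds on profits.

There are $K$ CDNs with performance parameters $0\le\beta_1<\dots<\beta_K<1$. CDN $k$ chooses a price $w_k\ge0$. Content providers have a sensitivity $\theta$ that is uniform on $[0,1]$, and we normalize their mass to one. Each provider chooses the $k$ that maximizes $\theta(1-\beta_k)-w_k$. Hiring no CDN is represented by $\beta_{K+1}=1$ and $w_{K+1}=0$. The revenue $J_k$ is $w_k$ times the mass of providers who choose $k$. Put $h_0=0$, $\theta_0=1$ and
\[
h_k=\frac1{\beta_{k+1}-\beta_k},\qquad \theta_k=h_k(w_k-w_{k+1}),\qquad \alpha_k=\frac{h_{k-1}}{h_{k-1}+h_k}\qquad(1\le k\le K).
\]

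\subsection{Competition among $K$ CDNs}
We first describe the equilibrium, by a standard argument.

\begin{lemma}\label{lem:eq}
There is exactly one pure Nash equilibrium. Its revenues are $J_k^*=(h_{k-1}+h_k)w_k^2>0$. The ratios $r_k=w_k/w_{k-1}$ satisfy $r_{K+1}=0$ and
\begin{equation}\label{eq:ratio}
r_k=\frac{\alpha_k}{2-(1-\alpha_k)r_{k+1}}<\frac{2\alpha_k}{3+\alpha_k}<\frac12\qquad(2\le k\le K).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The market share of $k$ is the positive part of
\[
\min\Big\{1,\min_{j<k}\frac{w_j-w_k}{\beta_k-\beta_j}\Big\}-\max_{k<j\le K+1}\frac{w_k-w_j}{\beta_j-\beta_k}.
\]
This expression is concave and decreasing in $w_k$, so $J_k$ is concave in $w_k$ on the interval where the share is positive. If $w_1,\dots,w_{k-1}>0$, a small positive price gives $k$ a positive revenue. By induction, all prices and shares are positive in any equilibrium. Then $\theta_0>\dots>\theta_K>0$, the share of $k$ is locally $\theta_{k-1}-\theta_k$, and the first-order conditions are
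\begin{equation}\label{eq:foc}
\theta_{k-1}-\theta_k=(h_{k-1}+h_k)w_k .
\end{equation}
For $k\ge2$ they read $2w_k=\alpha_kw_{k-1}+(1-\alpha_k)w_{k+1}$. Backward induction gives $w_k=r_kw_{k-1}$ with $r_k$ as in~\eqref{eq:ratio}, and the equation for $k=1$ gives $w_1=1/(h_1(2-r_2))$. So~\eqref{eq:foc} has a unique solution, which is positive. At this solution $\theta_0>\dots>\theta_K>0$, and by concavity it is an equilibrium.
\end{IEEEproof}

\begin{theorem}\label{thm:comp}
For all $k,l\ge1$ with $k+l\le K$,
\[
J_k^*>4\cdot12^{\,l-1}\sum_{j\ge k+l}J_j^* .
\]
The constants $4$ for $l=1$ and $48$ for $l=2$ are best possible, already for $K=3$.
\end{theorem}
\begin{IEEEproof}
Let $P_k=h_kw_k^2=(1-\alpha_k)J_k^*\le J_k^*$, and write $\alpha=\alpha_{k+1}$. By Lemma~\ref{lem:eq},
\[
J_{k+1}^*=\frac{r_{k+1}^2}{\alpha}P_k<\frac{4\alpha}{(3+\alpha)^2}P_k .
\]
Since $(3+\alpha)^2-48\alpha(1-\alpha)=(3-7\alpha)^2$, it follows that $P_{k+1}<P_k/12$.

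We claim also that $\sum_{j>k}J_j^*<P_k/4$. This is trivial for $k=K$. If it holds for $k+1$, then
\[
\sum_{j>k}J_j^*<\Big(1+\frac{1-\alpha}4\Big)J_{k+1}^*<\frac{\alpha(5-\alpha)}{(3+\alpha)^2}P_k\le\frac{P_k}4,
\]
because $(3+\alpha)^2-4\alpha(5-\alpha)=(1-\alpha)(9-5\alpha)$. The two estimates give the inequality.

For $K=3$, every pair $(\alpha_2,\alpha_3)\in(0,1)^2$ occurs. If $\alpha_2\to1$, then $J_2^*/J_1^*\to1/4$. If $\alpha_2=3/7$ and $\alpha_3\to1$, then $r_3\to1/2$, $r_2\to1/4$ and $J_3^*/J_1^*\to1/48$.
\end{IEEEproof}

\subsection{Discussion}
The fastest CDN collects more than $80\%$ of all revenue, however many rivals it has and however small its lead. This supports the emphasis of~\cite{AM} on meeting the agreed latency, to which we now turn. We note that the three-CDN market shares printed in~\cite{AM} do not satisfy~\eqref{eq:foc}, so the ratios given by Lemma~\ref{lem:eq} differ from those tabulated there.

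\section{Routing Policies under a Latency Agreement}
\label{sec:routing}

\subsection{Background}
Static controls have been compared with dynamic ones mostly in pricing. Paschalidis and Tsitsiklis~\cite{PT} proved the asymptotic optimality of static prices. Guarantees at every scale are known for reusable resources~\cite{BES,ES} and for queues~\cite{BE}. The last of these papers uses the factor $k/(k+1)$ of a queue with $k$ places, as we do in Theorem~\ref{thm:uniform}. The order of the gain from dynamic control of a single queue is studied in~\cite{KR,QV}. For assignment in closed networks under resource pooling, Banerjee, Kanoria and Qian~\cite{BKQ} separate state-dependent from state-independent policies. Dynamic routing to pooled parallel queues in heavy traffic is treated in~\cite{KL,St}.

In the model of~\cite{AM}, the shape of the region given to a server determines how its arrival rate falls as its queue grows. Choosing a static policy is thus more than choosing a vector of rates. We know of no earlier second-order result for this problem.

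Several of our tools are classical. The structure of all minimum cuts is described in~\cite{PQ}. Lemma~\ref{lem:laplace} is a steady-state form of the diffusion approximation for queues with balking~\cite{WG}. The volume inequality in the proof of Theorem~\ref{thm:uniform} goes back, for uniform density, to Kneser~\cite{Kn}. Improving a static policy by means of its marginal values is the idea of one-step policy improvement~\cite{Kr}.

\subsection{The Model}
Server $i\in\{1,\dots,m\}$ is located at $z_i\in\mathbb R^2$ and has exponential service times of rate $c\mu_i$, where $\mu_i>0$. Requests arrive as a Poisson process with spatial intensity $cf$, where $f>0$ and $\ln f$ is $L$-Lipschitz. Write $\Lambda(U)=\int_Uf$, and let $B(z,r)$ be the closed disc of radius $r$ about $z$. When server $i$ holds $n$ requests, it can accept exactly the requests from
\[
A_i(n)=B\Big(z_i,\ \psi-\frac{n+1}{c\mu_i}\Big),
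\]
which is empty if the radius is negative. On arrival, a request is sent either to a server that can accept it or to the origin server. The throughput is the long-run rate of accepted requests.

The best throughput of a nonanticipating policy is $J_*^c$. This is the value of a finite Markov decision problem, so a stationary policy attains it~\cite{Pu}. A static policy consists of disjoint measurable \emph{cells} $C_1,\dots,C_m$, which may depend on $c$. A request from $C_i$ goes to server $i$ if that server can accept it, and all other requests go to the origin server. The supremum of the throughput over static policies is $J_s^c$.

For a set $S$ of servers, put $A_S=\bigcup_{i\in S}B(z_i,\psi)$ and $\mu(S)=\sum_{i\in S}\mu_i$, and let $\bar S$ be the complement of $S$. Define
\begin{equation}\label{eq:gamma}
\gamma=\min_S\big[\Lambda(A_S)+\mu(\bar S)\big].
\end{equation}
A minimizing set is a \emph{minimum cut}. Every accepted request comes from $A_S$ or is served in $\bar S$, so $J_s^c\le J_*^c\le c\gamma$.

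In all proofs we slow time by the factor $c$. The service rates are then $\mu_i$, the arrival measure is $\Lambda$, and the throughputs are $J_s^c/c$ and $J_*^c/c$. Expectations refer to the stationary distribution.

\subsection{Analysis}
A \emph{profile} is a nonincreasing, finitely supported function $\lambda:\{0,1,\dots\}\to[0,\infty)$. The profile of a cell $C_i$ is $n\mapsto\Lambda(C_i\cap A_i(n))$. For a server of rate $\mu$ and a profile $\lambda$, put
\[
\omega_n=\prod_{l<n}\frac{\lambda(l)}\mu,\qquad Z=\sum_{n\ge0}\omega_n,\qquad \ell(\lambda)=\frac\mu Z,\qquad G(n)=\frac1Z\sum_{k\ge0}\ \prod_{l=n+1}^{n+k}\frac{\lambda(l)}\mu .
\]
The birth--death chain with these rates has stationary probabilities $\omega_n/Z$ and throughput $\mu-\ell(\lambda)$. We call $\ell(\lambda)$ the \emph{idleness}. The next lemma shows that $G(n)$ is the marginal value of a request admitted in state $n$.

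\begin{lemma}\label{lem:single}
We have $0\le G\le1$. Suppose that, under any stationary policy, the server holds $n$ requests and admits new ones at a rate $\alpha$ that may depend on the whole state. Then
\begin{align}
\E\alpha&=\mu-\ell(\lambda)+\E\big[(\alpha-\lambda(n))G(n)\big],\label{eq:diff}\\
\E\min\{\alpha,\lambda(n)\}&\le\mu-\ell(\lambda).\label{eq:useful}
\end{align}
Moreover, for every profile $\lambda'$ and every integer $k\ge0$,
\begin{align}
\ell(\lambda)&\le\ell(\lambda')+\max_n(\lambda'(n)-\lambda(n))^+,\label{eq:lip}\\
\ell(\lambda\ind_{n<k})&\le\ell(\lambda)+\mu/(k+1).\label{eq:trunc}
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $\lambda$ is nonincreasing, so is $G$, and $G(-1)=1$. The definition of $G$ gives
\[
\mu-\ell(\lambda)=\lambda(n)G(n)+\mu(1-G(n-1))\qquad(n\ge0).
\]
Up- and down-crossings of each level balance, so $\mu\E[1-G(n-1)]=\E[\alpha(1-G(n))]$. Hence
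\[
\mu-\ell(\lambda)=\E\big[\lambda(n)G(n)+\alpha(1-G(n))\big].
\]
This gives~\eqref{eq:diff} and~\eqref{eq:useful}. Taking $\alpha=\lambda'(n)$ in~\eqref{eq:diff} gives~\eqref{eq:lip}.

Let $Z_k=\sum_{n\le k}\omega_n$. Monotonicity of $\lambda$ gives $\omega_{k+n}\le\omega_k\omega_n$, so $Z-Z_k\le\min\{1,\omega_k\}Z$. It also makes $\omega_n$ unimodal, so $Z_k\ge(k+1)\min\{1,\omega_k\}$. Thus $1/Z_k-1/Z\le1/(k+1)$.
\end{IEEEproof}

We use the max-flow min-cut theorem in the following form. Take finitely many bounded measurable sets $U_e$ and numbers $x_e\ge0$. The largest total measure of disjoint sets $C_e\subseteq U_e$ with $\Lambda(C_e)\le x_e$ is
\begin{equation}\label{eq:flow}
\min_F\Big[\Lambda\Big(\bigcup_{e\in F}U_e\Big)+\sum_{e\notin F}x_e\Big].
\end{equation}
This follows by applying the finite theorem to the regions of the Venn diagram, which can be split in any proportions because $\Lambda$ has no atoms.

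Fix a set of servers and a measurable region $\Omega$. Call a family of profiles $(\lambda_i)$ \emph{feasible} if
\begin{equation}\label{eq:hall}
\sum_{i\in T}\lambda_i(n_i)\le g_T[n]:=\Lambda\Big(\Omega\cap\bigcup_{i\in T}A_i(n_i)\Big)\quad\text{for all sets $T$ and all vectors $n$.}
\end{equation}
The \emph{increments} of the family are $x(i,n)=\lambda_i(n)-\lambda_i(n+1)$.

\begin{lemma}\label{lem:hall}
(a) The profiles of disjoint cells in $\Omega$ are feasible. Conversely, for every feasible family there are disjoint cells in $\Omega$ whose profiles are at least as large.

(b) If nonnegative rates $\alpha_i(n)$ satisfy $\sum_{i\in T}\alpha_i(n)\le g_T[n]$ for all $T$ at every state $n$, then some stationary policy admits requests from $\Omega$ at exactly these rates.

(c) If $x$ and $x'$ are the increments of feasible families, there is a feasible family with increments $x''$ such that $x'\le x''\le\max\{x,x'\}$ and $\sum x''\ge\sum x$.
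\end{lemma}
\begin{IEEEproof}
The first claim of (a) follows from disjointness. The discs $A_i(n)$ are nested. By considering the smallest $n$ for each $i$, we see that~\eqref{eq:hall} is equivalent to
\begin{equation}\label{eq:poly}
\sum_{(i,n)\in F}x(i,n)\le\Lambda\Big(\Omega\cap\bigcup_{(i,n)\in F}A_i(n)\Big)\quad\text{for all sets $F$ of pairs.}
\end{equation}
By~\eqref{eq:flow} there are then disjoint sets $C_{i,n}\subseteq\Omega\cap A_i(n)$ of measure $x(i,n)$. The cells $C_i=\bigcup_nC_{i,n}$ prove (a). For (b), apply~\eqref{eq:flow} separately at each state.

The right side of~\eqref{eq:poly} is monotone and submodular in $F$, so the feasible increments form a polymatroid. In a polymatroid, all maximal vectors below a given nonnegative vector have the same sum~\cite{Ed}. For (c), extend $x'$ to a maximal feasible vector below $\max\{x,x'\}$.
\end{IEEEproof}

\subsection{A Guarantee at Every Scale}

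\begin{theorem}\label{thm:uniform}
Let $\nu=c\psi\min_i\mu_i$. For every $c>0$ and any number and positions of the servers,
\[
J_*^c-J_s^c\le2\sqrt{\frac{2+L\psi}{\nu}}\;J_*^c .
\]
\end{theorem}
\begin{IEEEproof}
Let $D=2+L\psi$. We may assume $\nu>4D$. Put $k=\lfloor\sqrt{\nu/D}\rfloor$ and $t=1-k/\nu$.

Given $S$, divide $A_S$ according to the nearest of the points $z_i$, $i\in S$, and contract each piece towards its point by the factor $t$. Voronoi regions are convex, so the images are disjoint up to null sets. Therefore
\[
\Lambda\Big(\bigcup_{i\in S}B(z_i,t\psi)\Big)\ge t^2e^{-L\psi(1-t)}\Lambda(A_S)\ge(1-Dk/\nu)\Lambda(A_S).
\]
By~\eqref{eq:gamma} and~\eqref{eq:flow}, there are disjoint cells $C_i\subseteq B(z_i,t\psi)$ with $\Lambda(C_i)\le\mu_i$ and total measure at least $(1-Dk/\nu)\gamma$.

The profile of $C_i$ is at least $\Lambda(C_i)\ind_{n<k}$. A queue with the latter profile has nonincreasing stationary probabilities, so it is full with probability at most $1/(k+1)$. Hence
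\[
J_s^c\ge\Big(1-\frac1{k+1}\Big)\Big(1-\frac{Dk}\nu\Big)c\gamma\ge\big(1-2\sqrt{D/\nu}\,\big)c\gamma ,
\]
and $c\gamma\ge J_*^c$.
\end{IEEEproof}

\subsection{The Best Static Redirection Policy}
From now on the network is fixed and in \emph{general position}: the $z_i$ are distinct, and no point lies on three of the circles $\partial B(z_i,\psi)$. We put $\eps=c^{-1/2}$ and let $c\to\infty$. Implied constants may depend on the network.

\subsubsection{Critical and Exposed Servers}
The expression in~\eqref{eq:gamma} is submodular, so minimum cuts are closed under union and intersection. Let $S_-$ be the smallest and $S_+$ the largest. The servers in $\cK=S_+\setminus S_-$ are \emph{critical}. We apply Lemma~\ref{lem:hall} to these servers and the region $\Omega=A_{S_+}\setminus A_{S_-}$.

Every $T\subseteq\cK$ satisfies $\Lambda(\Omega\cap A_T)\ge\mu(T)$. Call $T$ \emph{tight} if equality holds, that is, if $S_-\cup T$ is a minimum cut. In particular $\cK$ is tight. For $i\in T$ let
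\[
b_{iT}=\int_{\partial B(z_i,\psi)\,\setminus\,A_{(S_-\cup T)\setminus\{i\}}}f\,ds .
\]
This is the weighted length of the part of circle $i$ that the other discs of $S_-\cup T$ leave uncovered. It decreases as $T$ grows.

For $i\in\cK$, let $T(i)$ be the smallest tight set containing $i$, and put $b_i=b_{iT(i)}$. Thus $b_i$ is the largest value of $b_{iT}$ over tight sets $T\ni i$. Call $i$ \emph{exposed} if $b_i>0$, and let $\cE\subseteq\cK$ be the set of exposed servers.

\begin{lemma}\label{lem:geom}
For $T\subseteq\cK$ let $g_T(t)=\Lambda\big(\Omega\cap\bigcup_{i\in T}B(z_i,\psi-t_i)\big)$. There is $t_0>0$ such that, on $[0,t_0]^T$, the function $g_T$ does not depend on the coordinates $t_i$ with $b_{iT}=0$, and
\[
g_T(t)=g_T(0)-\sum_{i\in T}b_{iT}t_i+O\Big(\sum_{i:\,b_{iT}>0}t_i^2\Big).
\]
\end{lemma}
\begin{IEEEproof}
Consider only the discs of $S_-\cup T$. Suppose that some point of circle $i$ is interior to no other disc. It lies on at most one other circle, which either crosses circle $i$ or touches it externally. An arc next to the point is then uncovered, so $b_{iT}>0$.

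Thus, if $b_{iT}=0$, the interiors of the other discs cover circle $i$. By compactness, for small $t_0$, every point within distance $t_0$ of that circle lies in $B(z_k,\psi-t_0)$ for some other $k\in S_-\cup T$. Such a point is outside $\Omega$ or stays covered by $k$. This proves the first claim, and we may set these $t_i$ to zero.

A point of $\Omega\cap A_T$ becomes uncovered exactly when it lies in the removed annulus of every disc that contains it. Two annuli meet in area $O(|t|^2)$, because their circles cross transversally or their discs have disjoint interiors. It remains to count the points that lie in disc $i$ only. For small $v>0$, the circle of radius $\psi-v$ about $z_i$ meets each other disc in the empty set or in an arc whose endpoints are Lipschitz in $v$. The weighted length of its uncovered part is therefore $b_{iT}+O(v)$. Integrating over $0\le v\le t_i$ gives the expansion.
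\end{IEEEproof}

Fix a small $\delta>0$ and put $N=\lfloor\delta c\rfloor$. Measure queue lengths by $q_i=\eps n_i/\mu_i$, so that the radius of $A_i(n_i)$ is $\psi-\eps q_i-\eps^2/\mu_i$. By Lemma~\ref{lem:geom} there are $C_0,\sigma>0$, independent of small $\delta$, such that whenever all $n_i<N$,
\begin{align}
\Big|g_T[n]-\mu(T)+\eps\sum_{i\in T\cap\cE}b_{iT}q_i\Big|&\le C_0\eps^2\sum_{i\in T\cap\cE}(1+q_i^2)&&\text{if $T$ is tight},\label{eq:tight}\\
g_T[n]&\ge\mu(T)+\sigma&&\text{otherwise}.\label{eq:slack}
\end{align}
We take $\delta$ so small that also $C_0\delta/\mu_i\le b_i/2$ and $b_i\delta/\mu_i\le\mu_i/4$ for all $i\in\cE$.

The next lemma shows that only the critical servers matter. The idleness of a server under a general policy is its service rate minus its throughput.

\begin{lemma}\label{lem:reduce}
(a) Take a stationary policy for the servers $\cK$ and the region $\Omega$, with total idleness $\ell$. Static cells for the other servers extend it to a policy with throughput at least $\gamma-\ell-O(\eps^2)$.

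(b) A static policy has throughput at most $\gamma-\sum_{i\in\cK}\ell(\lambda_i)$, where $\lambda_i$ is the profile of $C_i\cap\Omega$.
\end{lemma}
\begin{IEEEproof}
Note that $\gamma=\Lambda(A_{S_-})+\mu(\cK)+\mu(\bar S_+)$.

(a) The set $S_-$ is the unique minimizer of $\Lambda(A_T)+\mu(S_-\setminus T)$ over $T\subseteq S_-$. It remains so when $\mu$ is multiplied by some $\rho<1$ close to $1$. By~\eqref{eq:flow}, $A_{S_-}$ can be divided, up to a null set, into cells $C_i\subseteq B(z_i,\psi)$, $i\in S_-$, with $\Lambda(C_i)\le\rho\mu_i$. Each of these queues has mean at most $\rho/(1-\rho)$, and in state $n$ it loses requests at rate $O((n+1)/c)$. Their throughput is thus $\Lambda(A_{S_-})-O(\eps^2)$.

Every nonempty $T\subseteq\bar S_+$ satisfies $\Lambda(A_T\setminus A_{S_+})>\mu(T)$, and this persists if the radii are reduced by a small constant. So the servers of $\bar S_+$ can be given disjoint cells outside $A_{S_+}$ whose profiles are at least $\mu_i$ for all $n$ up to a constant multiple of $c$. Their idleness is $O(\eps^2)$.

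(b) An accepted request comes from $A_{S_-}$, or is served in $\bar S_+$, or comes from $C_i\cap\Omega$ and is served by some $i\in\cK$. Apply~\eqref{eq:useful} to the last kind.
\end{IEEEproof}

\subsubsection{Optimization Problem and Proposed Policy}
Introduce a real variable $y_{iT}$ for each tight set $T$ and each $i\in T\cap\cE$. Define
\[
a_i(q)=\min_{\text{tight }T\ni i}\,(y_{iT}-b_{iT}q),\qquad I(a)=\Big(\int_0^\infty\exp\Big(\int_0^qa(s)\,ds\Big)dq\Big)^{-1},
\]
and
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\sum_{i\in\cE}I(a_i)\ :\ \sum_{i\in T\cap\cE}y_{iT}=0\ \text{ for every tight }T\Big\}.
\end{equation}
The minimum is attained. Indeed, $I(a_i)\ge-y_{iT}$, so the constraints make the sublevel sets bounded, and the objective is continuous by dominated convergence. It follows that $\kappa>0$ exactly when $\cE\ne\emptyset$.

Given $y$, define for $i\in\cE$
\[
\lambda_i^\pm(n)=\big(\mu_i+\eps a_i(q)\pm C_0\eps^2(1+q^2)\big)\ind_{n<N},\qquad q=\eps n/\mu_i .
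\]
Take an optimal $y$. The \emph{proposed profiles} are $\lambda_i^-$ for $i\in\cE$ and $\mu_i\ind_{n<N}$ for $i\in\cK\setminus\cE$. They are nonincreasing, and nonnegative for large $c$ by the choice of $\delta$.

These profiles are feasible for large $c$. It suffices to check~\eqref{eq:hall} when all $n_i<N$. For tight $T$ it follows from~\eqref{eq:tight} and the constraint in~\eqref{eq:kappa}. For other $T$ it follows from~\eqref{eq:slack}, since each profile is at most $\mu_i+O(\eps)$. The \emph{proposed policy} uses the cells supplied by Lemmas~\ref{lem:hall}(a) and~\ref{lem:reduce}(a).

\subsubsection{Asymptotic Analysis}
We begin with a single server.

\begin{lemma}\label{lem:laplace}
Let $i\in\cE$. Uniformly for $y$ in a bounded set, $\ell(\lambda_i^-)=\eps I(a_i)+O(\eps^2)$, and every profile $\lambda$ with $\lambda(n)\le\lambda_i^+(n)$ for $n<N$ has $\ell(\lambda)\ge\eps I(a_i)-O(\eps^2)$.
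\end{lemma}
\begin{IEEEproof}
Drop the index $i$. The function $a$ is Lipschitz and $a(q)=-bq+O(1)$. By the choice of $\delta$, for large $c$ and $n<N$,
\begin{equation}\label{eq:env}
\mu/2\le\lambda^\pm(n)\le\mu+\eps(C-bq/2)
\end{equation}
with a constant $C$. Also $\ln(\lambda^\pm(n)/\mu)=\eps a(q)/\mu+O(\eps^2(1+q^2))$. Summing, the corresponding products satisfy
\[
\ln\omega_n^\pm=\int_0^qa+O(\eps(1+q^3))\qquad(n\le N).
\]
By~\eqref{eq:env} and the estimate on $a$, both $\omega_n^\pm$ and $\exp\int_0^qa$ are $O(e^{-bq^2/8})$. Their difference is therefore $O(\eps(1+q^3)e^{-bq^2/8})$, and its sum over $n\le N$ is $O(1)$.

The function $\exp\int_0^qa$ has bounded variation and a Gaussian tail. Comparing its Riemann sum of mesh $\eps/\mu$ with its integral, we obtain
\[
\sum_{n\le N}\omega_n^\pm=\frac{\mu}{\eps I(a)}+O(1).
\]
This proves the first claim. It also proves the second for $\lambda\ind_{n<N}$, since $Z$ increases with every birth rate. By~\eqref{eq:trunc} the second claim holds for $\lambda$.
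\end{IEEEproof}

We can now find the best static throughput of the whole network.

\begin{theorem}\label{thm:static}
For every fixed network in general position,
\[
J_s^c=c\gamma-\kappa\sqrt c+O(1),
\]
with $\gamma$ and $\kappa$ given by~\eqref{eq:gamma} and~\eqref{eq:kappa}. The proposed policy is within $O(1)$ of $J_s^c$.
\end{theorem}
\begin{IEEEproof}
The profile $\mu_i\ind_{n<N}$ has idleness $\mu_i/(N+1)=O(\eps^2)$. By Lemmas~\ref{lem:reduce}(a) and~\ref{lem:laplace}, the proposed policy has throughput at least $\gamma-\eps\kappa-O(\eps^2)$.

For the converse, by Lemma~\ref{lem:reduce}(b) it is enough to show that every feasible family $(\lambda_i)_{i\in\cK}$ has total idleness $\ell\ge\eps\kappa-O(\eps^2)$. We may assume $\ell\le\eps\kappa$. Since $\lambda_i(0)\ge\mu_i-\ell(\lambda_i)$ and $\sum_i\lambda_i(0)\le\Lambda(\Omega)=\mu(\cK)$, we have $\lambda_i(0)=\mu_i+O(\eps)$ for all $i$.

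\emph{Step 1: the unexposed servers may be loaded exactly to capacity.}
For $i\in\cE$, replace $\lambda_i$ by $\lambda_i\ind_{n<N}$. By~\eqref{eq:trunc} this adds $O(\eps^2)$ to its idleness. For $i\in\cK\setminus\cE$, put $d_i=(\mu_i-\lambda_i(0))^+\le\ell(\lambda_i)$ and replace $\lambda_i$ by $(\mu_i-d_i)\ind_{n<N}$.

The new family is feasible. Again we need only consider vectors with all $n_i<N$. If $T$ is not tight, use~\eqref{eq:slack}. If $T$ is tight, then $g_T[n]$ does not depend on the unexposed coordinates, by Lemma~\ref{lem:geom}. We can set those coordinates to zero and use the feasibility of the original family.

Let $x$ be the increments of the new family. Let $x'$ be the increments of the family that equals $\mu_i\ind_{n<N}$ on $\cK\setminus\cE$ and zero on $\cE$. That family is feasible because it lies below the proposed one. Lemma~\ref{lem:hall}(c) gives a feasible family $(\hat\lambda_i)$ with $\hat\lambda_i=\mu_i\ind_{n<N}$ on $\cK\setminus\cE$. On $\cE$ its increments are at most those of $x$, and their total is smaller by at most $\sum d_i$. By~\eqref{eq:lip}, with $\lambda_i$ denoting the original profiles,
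\begin{equation}\label{eq:step}
\sum_{i\in\cE}\ell(\hat\lambda_i)\le\sum_{i\in\cE}\ell(\lambda_i)+\sum_{i\in\cK\setminus\cE}d_i+O(\eps^2)\le\ell+O(\eps^2).
\end{equation}

\emph{Step 2: a feasible point of~\eqref{eq:kappa}.}
For tight $T$ and $i\in T\cap\cE$, define $y_{iT}$ by
\[
\eps y_{iT}=\max_{n<N}\big[\hat\lambda_i(n)-\mu_i+\eps b_{iT}q-C_0\eps^2(1+q^2)\big],\qquad q=\eps n/\mu_i .
\]
Apply~\eqref{eq:hall} and~\eqref{eq:tight} at the maximizing values of $n_i$, with the unexposed coordinates equal to zero. This gives $\sum_{i\in T\cap\cE}y_{iT}\le0$. Increase some of the variables so that each of these sums is zero.

Taking $n=0$ in the maximum shows that $\eps y_{iT}\ge-\ell(\hat\lambda_i)-C_0\eps^2$. By~\eqref{eq:step} the variables are bounded below, uniformly in $c$, and the zero sums bound them above. By construction $\hat\lambda_i\le\lambda_i^+$ for this $y$. Lemma~\ref{lem:laplace} now gives
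\[
\sum_{i\in\cE}\ell(\hat\lambda_i)\ge\eps\sum_{i\in\cE}I(a_i)-O(\eps^2)\ge\eps\kappa-O(\eps^2),
\]
and~\eqref{eq:step} completes the proof.
\end{IEEEproof}

When there are exactly two minimum cuts, $\kappa$ has a closed form. The only nonempty tight set is then $\cK$. Let $\Phi$ be the standard normal distribution function and $H=\Phi'/\Phi$. Completing the square gives $I(y-bq)=\sqrt b\,H(y/\sqrt b)$. The function $H$ is convex, being the reflected normal hazard rate~\cite{Sa}. By Jensen's inequality $y=0$ is optimal, so
\begin{equation}\label{eq:closed}
\kappa=\sum_{i\in\cE}\sqrt{2b_i/\pi}.
\end{equation}

\subsection{Comparison with the Optimal Dynamic Policy}
For $i,j\in\cK$, write $i\preceq j$ if $i\in T(j)$, that is, if every minimum cut containing $j$ contains $i$. This relation is reflexive and transitive. It describes the directions in which a small amount of traffic can be shifted between critical servers.

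\begin{theorem}\label{thm:gap}
Fix a network in general position. Suppose there are distinct $i,j\in\cK$ such that one of the following holds:
\begin{enumerate}
\item[(A)] $i\preceq j$, and both servers are exposed;
\item[(B)] $i\preceq j\preceq i$, and $j$ is exposed while $i$ is not.
\end{enumerate}
Then $J_*^c-J_s^c=\Theta(\sqrt c)$. If there is no such pair, then $J_*^c-J_s^c=O(1)$.
\end{theorem}
\begin{IEEEproof}
\emph{Case 1: there is no such pair.}
Let $T=\bigcup_{j\in\cE}T(j)$, which is tight, and fix $j\in\cE$. No $i\in T\setminus\{j\}$ satisfies $j\preceq i$. Otherwise $j\preceq i\preceq j'$ for some $j'\in\cE$, which yields (A) if $j'\ne j$, and (A) or (B) if $j'=j$. Hence $T\setminus\{j\}$ is the union of the sets $T(i)$ over its elements, and is tight. So is its intersection with $T(j)$, namely $T(j)\setminus\{j\}$.

Put $R_j=(\Omega\cap B(z_j,\psi))\setminus A_{T(j)\setminus\{j\}}$. By tightness, both $R_j$ and its subset $(\Omega\cap B(z_j,\psi))\setminus A_{T\setminus\{j\}}$ have measure $\mu_j$. So, up to a null set, $j$ is the only server of $S=S_-\cup T$ that can serve $R_j$.

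Let $\lambda_j$ be the profile of $R_j$. By~\eqref{eq:useful}, every stationary policy has throughput at most
\[
\mu(\bar S)+\Lambda\Big(A_S\setminus\bigcup_{j\in\cE}R_j\Big)+\sum_{j\in\cE}\big(\mu_j-\ell(\lambda_j)\big)=\gamma-\sum_{j\in\cE}\ell(\lambda_j).
\]
Apply Lemma~\ref{lem:geom} to $T(j)$ with only $t_j$ nonzero. For $n<N$ it gives $\lambda_j(n)\le\lambda_j^+(n)$ with $y=0$, for which $a_j(q)=-b_jq$. The point $y=0$ is feasible in~\eqref{eq:kappa}, so Lemma~\ref{lem:laplace} gives $\sum_j\ell(\lambda_j)\ge\eps\kappa-O(\eps^2)$. Thus $J_*^c\le c\gamma-\kappa\sqrt c+O(1)$, and Theorem~\ref{thm:static} finishes this case.

\emph{Preparation for the other cases.}
Theorem~\ref{thm:static} and $J_*^c\le c\gamma$ give $J_*^c-J_s^c=O(\sqrt c)$. Now let $\lambda_k$, $k\in\cK$, denote the proposed profiles. By Lemma~\ref{lem:reduce}(a), it suffices to find a dynamic policy on $\cK$ and $\Omega$ whose throughput exceeds theirs by a positive constant times $\eps$. We use three observations.

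First, there are constants $0<u<v$ such that, for every exposed server and large $c$,
\begin{equation}\label{eq:G}
G(n)\ge2/3\ \text{ if }q\le u,\qquad G(n)\le1/3\ \text{ if }q\ge v.
\end{equation}
Indeed, $Z=\Theta(1/\eps)$ by Lemma~\ref{lem:laplace}. For $q\le u\le1$, the bound~\eqref{eq:env} gives
\[
G(n)=\Big(1-Z^{-1}\sum_{l\le n}\omega_l\Big)\Big/\omega_{n+1}\ge1-O(u+\eps).
\]
For $q\ge v$ with $v$ large, \eqref{eq:env} bounds the series defining $G(n)$ by a geometric series, and $G(n)=O(1/v)$.

Second, suppose the birth rates of an exposed server are changed by at most $\eps$ in the states $n<N$. Then $\omega_n$ is multiplied by $e^{O(q)}$. By the estimates in the proof of Lemma~\ref{lem:laplace}, the stationary probabilities are $\Theta(\eps)$ on every bounded range of $q$, and the probability of state $N$ tends to zero.

Third, suppose we change the admission rates by at most $\eps$, depending on the state, and keep the rate zero at any server that holds $N$ requests. Suppose that the total rate does not increase on any tight set whose servers all hold fewer than $N$ requests. Then the new rates can be realized. This follows from Lemma~\ref{lem:hall}(b), the feasibility of the proposed profiles, and~\eqref{eq:slack}.

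\emph{Case 2: (A) holds.}
Let $U$ be the event $\{q_i\ge v,\ n_i<N,\ q_j\le u\}$. Use the rates
\[
\alpha_i=\lambda_i(n_i)-\eps\ind_U,\qquad\alpha_j=\lambda_j(n_j)+\eps\ind_U,
\]
and leave the others unchanged. Every tight set containing $j$ contains $i$, so these rates can be realized. By~\eqref{eq:diff} and~\eqref{eq:G}, the throughput increases by
\[
\eps\,\E\big[\ind_U\,(G_j(n_j)-G_i(n_i))\big]\ge\eps\,\Prob(U)/3 .
\]

It remains to bound $\Prob(U)$ from below. Construct the Markov chain $(n_i,n_j)$ by thinning independent Poisson processes, using separate ones for the two coordinates. The same processes drive two independent birth--death chains $n_i'$ and $n_j'$, with birth rates $\lambda_i-\eps\ind_{n<N}$ and $\lambda_j+\eps\ind_{n<N}$. The inequalities $n_i'\le n_i$ and $n_j\le n_j'$ are preserved in time. Hence, in stationarity,
\[
\Prob(U)\ge\Prob(q_i'\ge v)\,\Prob(q_j'\le u)-\Prob(n_i=N).
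\]
By the second observation the product is bounded away from zero. The last term tends to zero, since $n_i$ is stochastically smaller than under $\lambda_i$.

\emph{Case 3: (B) holds.}
For $s\in[0,1]$ put
\[
\phi(n_j)=\eps\big(s\,\ind_{q_j\le u}-(1-s)\,\ind_{v\le q_j\le v+1}\big),
\]
and use the rates
\[
\alpha_j=\lambda_j(n_j)+\phi(n_j),\qquad\alpha_i=(\mu_i-\phi(n_j))\ind_{n_i<N}.
\]
A tight set contains both of $i,j$ or neither, so these rates can be realized.

The queue $n_j$ is a birth--death chain. Let $p$ be its stationary distribution. The mean $\E\phi$ is continuous in $s$, negative at $s=0$ and positive at $s=1$. Choose $s$ with $\E\phi=0$, so that
\[
s\,\Prob(q_j\le u)=(1-s)\,\Prob(v\le q_j\le v+1).
\]
One of $s$ and $1-s$ is at least $1/2$. By the second observation, the common value is therefore at least a constant $\eta>0$. By~\eqref{eq:diff} and~\eqref{eq:G}, the throughput of $j$ increases by at least $\eta\eps/3$.

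Finally we show that the idleness of $i$ is still $O(\eps^2)$. Define $w(0)=0$ and
\[
w(n+1)-w(n)=\frac{\sum_{l\le n}p_l\phi(l)}{p_n\alpha_j(n)}\qquad(n<N).
\]
Since $p_n\alpha_j(n)=\mu_jp_{n+1}$, the drift of $w(n_j)$ is $\phi(n_j)$. The increments of $w$ vanish for $q_j>v+1$, because $\E\phi=0$. Elsewhere they are $O(1)$, because $p_n=\Theta(\eps)$ there and $|\phi|\le\eps$. Hence $w=O(\sqrt c)$.

The process $X=n_i+w(n_j)-N/2$ has bounded jumps and jump rates, and its drift is
\[
\mu_i\ind_{n_i=0}-(\mu_i-\phi(n_j))\ind_{n_i=N}.
\]
For large $c$ we have $X\le-N/4$ when $n_i=0$, and $X\ge0$ when $n_i=N$. The drift of $X^2$ is thus at most $O(1)-(N/2)\mu_i\ind_{n_i=0}$. Its stationary mean is zero, so $\mu_i\Prob(n_i=0)=O(1/N)=O(\eps^2)$.
\end{IEEEproof}

For fixed positions and demand, two different sets have the same value in~\eqref{eq:gamma} only when $(\mu_i)$ lies on one of finitely many hyperplanes. Outside these hyperplanes $\cK=\emptyset$, and static routing is within $O(1)$ of the dynamic optimum. The hyperplanes include the designs in which the total capacity equals the covered demand.

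\subsection{Numerical Examples}
\emph{One server.} For a critically loaded server with uniform demand, $b=2\mu/\psi$, and~\eqref{eq:closed} gives $\kappa=2\sqrt{\mu/(\pi\psi)}$. For $\mu=1$ and $\psi=1000$, the term $\kappa\sqrt c$ equals $0.3568$ at $c=100$ and $0.5046$ at $c=200$. The losses tabulated in~\cite{AM} for these parameters are $0.3558$ and $0.5036$.

\emph{Two equal servers.} Let $f=1$, $\psi=1$ and $|z_1-z_2|=1$. The union of the discs has area $4\pi/3+\sqrt3/2$. Let each $\mu_i$ be half of this area. There are two minimum cuts and $b_1=b_2=4\pi/3$, so $\kappa=2\sqrt{8/3}\approx3.27$. Condition (A) holds, and the relative gap between static and dynamic routing is $\Theta(c^{-1/2})$. The order of the bound in Theorem~\ref{thm:uniform} is therefore sharp.

\emph{Two nested bottlenecks.} Keep this geometry, but take $\mu_1=\pi$ and $\mu_2=\pi/3+\sqrt3/2$. The nonempty tight sets are $\{1\}$ and $\{1,2\}$. Problem~\eqref{eq:kappa} has one free variable $s$, with
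\[
a_1(q)=\min\{-2\pi q,\ -s-4\pi q/3\},\qquad a_2(q)=s-4\pi q/3 .
\]
The policy of~\cite{AM} maximizes $\sum_i\min\{\lambda_i(0),\mu_i\}$. Up to area $O(1/c)$, it must give server~1 its whole disc and server~2 the remaining crescent. This corresponds to $s=0$. By Lemma~\ref{lem:laplace} and~\eqref{eq:lip}, its throughput is $c\gamma-(2+\sqrt{8/3})\sqrt c+O(1)$.

For small $s>0$, the function $a_1$ changes by at most $s$ on an interval of length $O(s)$. Thus $I(a_1)=2+O(s^2)$, while $I(a_2)=\sqrt{8/3}-2s/\pi+O(s^2)$. It follows that $\kappa<2+\sqrt{8/3}$, so the proposed policy gains $\Theta(\sqrt c)$ over the policy of~\cite{AM} although both are static.

\section{Conclusions}
\label{sec:conc}
In the Markovian model studied here, static routing has a relative loss that is bounded in terms of the latency budget, the slowest server and the variation of the demand density, whatever the size of the network. For each fixed network in general position, we found the best static throughput up to a bounded error and determined exactly when dynamic routing gains an unbounded amount. In the competition model, the fastest CDN takes more than four fifths of the revenue against any number of rivals.

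We have not determined the best numerical constant in Theorem~\ref{thm:uniform}, nor the constant in the $\Theta(\sqrt c)$ case of Theorem~\ref{thm:gap}. Second-order results for servers that are not in general position, and for other service time distributions, would also be of interest.

\begin{thebibliography}{99}
\bibitem{AM} S. M. N. Alam and P. Marbach, ``Competition and request routing policies in content delivery networks,'' arXiv:cs/0608082, 2006.
\bibitem{SS} A. Shaked and J. Sutton, ``Relaxing price competition through product differentiation,'' \emph{Review of Economic Studies}, vol.~49, 1982.
\bibitem{CS} C. J. Choi and H. S. Shin, ``A comment on a model of vertical product differentiation,'' \emph{Journal of Industrial Economics}, vol.~40, 1992.
\bibitem{Jing} B. Jing, ``On the profitability of firms in a differentiated industry,'' \emph{Marketing Science}, vol.~25, 2006.
\bibitem{PT} I. C. Paschalidis and J. N. Tsitsiklis, ``Congestion-dependent pricing of network services,'' \emph{IEEE/ACM Transactions on Networking}, vol.~8, 2000.
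\bibitem{BES} O. Besbes, A. N. Elmachtoub and Y. Sun, ``Static pricing: Universal guarantees for reusable resources,'' arXiv:1905.00731.
\bibitem{ES} A. N. Elmachtoub and J. Shi, ``The power of static pricing for reusable resources,'' arXiv:2302.11723.
\bibitem{BE} J. Bergquist and A. N. Elmachtoub, ``Static pricing guarantees for queueing systems,'' arXiv:2305.09168.
\bibitem{KR} J. Kim and R. S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Operations Research}, vol.~66, 2018.
\bibitem{QV} T. Qu and S. M. Varma, ``Efficiency-reward trade-off in queues with dynamic arrivals,'' arXiv:2602.00351.
\bibitem{BKQ} S. Banerjee, Y. Kanoria and P. Qian, ``State dependent control of closed queueing networks with application to ride-hailing,'' arXiv:1803.04959.
\bibitem{KL} F. P. Kelly and C. N. Laws, ``Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling,'' \emph{Queueing Systems}, vol.~13, 1993.
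\bibitem{St} A. L. Stolyar, ``Optimal routing in output-queued flexible server systems,'' \emph{Probability in the Engineering and Informational Sciences}, vol.~19, 2005.
\bibitem{PQ} J.-C. Picard and M. Queyranne, ``On the structure of all minimum cuts in a network and applications,'' \emph{Mathematical Programming Study}, vol.~13, 1980.
\bibitem{WG} A. R. Ward and P. W. Glynn, ``A diffusion approximation for a GI/GI/1 queue with balking or reneging,'' \emph{Queueing Systems}, vol.~50, 2005.
\bibitem{Kn} M. Kneser, ``\"Uber den Rand von Parallelk\"orpern,'' \emph{Mathematische Nachrichten}, vol.~5, 1951.
\bibitem{Kr} K. R. Krishnan, ``Joining the right queue: A state-dependent decision rule,'' \emph{IEEE Transactions on Automatic Control}, vol.~35, 1990.
\bibitem{Pu} M. L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{Ed} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
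\bibitem{Sa} M. R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Annals of Mathematical Statistics}, vol.~24, 1953.
\end{thebibliography}

\end{document}
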